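# A short proof of the Ma–Wang convergence criterion for the modulus-based matrix splitting method with inner iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Wang gave a convergence criterion $\rho(Z)<1$ for a modulus-based inner–outer iteration for complementarity problems whose nonlinear term is componentwise Lipschitz. We prove it by bounding the total length of the path of inner iterates with a single inequality. The same inequality gives existence and uniqueness of the solution, and the number of inner steps may vary. Their matrix $Z$ belongs to the trivial splitting, and other splittings are covered by a corresponding modification of $Z$. We also treat a second rule for starting the inner loop, with a fixed number of inner steps.

**Keywords.** Nonlinear complementarity problem, modulus-based method, inner iteration, path length.

**MSC(2010).** 90C33, 65H10.

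## 1. Introduction

Let $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $F(u)=Au+\Phi(u)+q$. The nonlinear complementarity problem (NCP) studied here asks for a vector $u$ with
$$u\ge0,\qquad F(u)\ge0,\qquad u^TF(u)=0. \tag{1.1}$$
Throughout, we assume that some nonnegative matrix $B$ satisfies
$$|\Phi(u)-\Phi(u')|\le B|u-u'|\qquad\text{for all }u,u'\ge0. \tag{1.2}$$

Bai [3] introduced modulus-based matrix splitting methods for the linear problem. Xia and Li [13], Huang and Ma [7], and Xie et al. [14] extended them to (1.1). Inner–outer versions for implicit complementarity problems were studied by Hong and Li [6] and by Wang, Cao and Shi [12]. Ma and Wang [10] proposed such a version for (1.1), in which $\Phi$ is frozen during each inner loop. Their main result [10, Theorem 3.1] asserts global convergence when $A$ is positive definite and an explicit nonnegative matrix $Z$ has spectral radius below one.

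The proof in [10] assumes that a solution exists and then combines four error estimates. These concern the start of an inner loop, a single inner step, the unrolled loop, and the return to the variable $u$. Unrolling is also the usual approach to two-stage methods. For these, convergence with any number of inner steps is known under suitable hypotheses, both for linear systems [5, 9] and for weakly nonlinear equations [2, 8]. The proof in [8], for example, uses a separate existence theorem, an unrolled error formula and a positive weight vector.

We keep the one-step estimate and sum it once over the whole computation. The points at which $\Phi$ is frozen form a subsequence of the inner iterates, so they travel no farther than the inner iterates do. It follows that the path has finite length, and its endpoint solves (1.1). No error recursion, weighted norm or fixed-point theorem is needed.

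Two ingredients are classical. Summing successive differences is the idea behind Banach's contraction principle. Its componentwise form is in [11, Section 13.1], and Ahn [1] estimated successive differences for linear complementarity problems. The geometric-sum identity used below is standard in the two-stage literature. Our contribution is to combine these with the subsequence observation.

The paper [10] uses two different rules for starting the inner loop. Theorem 3.1 treats the rule in its definition of the method. Theorem 3.2 treats the rule in its error analysis. For that second rule we reuse the recursion of [10] and add only the existence of the solution.

Absolute values and inequalities are entrywise, and $\rho$ denotes the spectral radius. We write $x_\pm=(|x|\pm x)/2$. The only matrix fact needed for the main proof is that $X\ge O$ and $\rho(X)<1$ imply $(I-X)^{-1}=\sum_{i\ge0}X^i\ge O$.

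Section 2 describes the method. Section 3 proves the main theorem and applies the argument to two matrix classes. Section 4 shows why some hypotheses differ from those printed in [10], and Section 5 concludes.

## 2. The modulus-based matrix splitting iteration method

Fix $h>0$, a positive diagonal matrix $\Omega$, and a splitting $A=M-N$ with $\Omega+M$ nonsingular. Define
$$f(x,y)=(\Omega+M)^{-1}\Big[Nx+(\Omega-A)|x|-\frac2h\big(q+\Phi(hy_+)\big)\Big]$$
and
$$G_1=|(\Omega+M)^{-1}N|+|(\Omega+M)^{-1}(\Omega-A)|,\qquad G_2=|(\Omega+M)^{-1}|,\qquad P=2G_2B.$$
Since $\big||x|-|x'|\big|\le|x-x'|$ and $|y_+-y'_+|\le|y-y'|$, assumption (1.2) gives
$$|f(x,y)-f(x',y')|\le G_1|x-x'|+P|y-y'|. \tag{2.1}$$

The following reformulation is well known [3, 14]. We include its proof.

**Lemma 2.1.** *If $x=f(x,x)$, then $hx_+$ solves (1.1). Conversely, if $u$ solves (1.1), then $x=\frac1h(u-\Omega^{-1}F(u))$ satisfies $x=f(x,x)$ and $hx_+=u$.*

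**Proof.** Substituting $M-N=A$ gives
$$(\Omega+M)\big(x-f(x,x)\big)=\frac2h\big(F(hx_+)-h\Omega x_-\big).$$
If $x=f(x,x)$, then $F(hx_+)=h\Omega x_-$, which is nonnegative and orthogonal to $x_+$. If $u$ solves (1.1), then $u$ and $\Omega^{-1}F(u)$ are nonnegative with disjoint supports. The stated $x$ therefore has $hx_+=u$ and $h\Omega x_-=F(u)$, so the right-hand side vanishes. ∎

**Method 2.1** (Ma and Wang [10], with the stopping test omitted). Choose $x^{(0)}\in\mathbb R^n$ and integers $l_k\ge0$. For $k=0,1,2,\dots$, do the following.

1. Put $u^{(k)}=hx^{(k)}_+$, $v^{(k)}=h\Omega x^{(k)}_-$ and $x^{(k,0)}=\frac1h(u^{(k)}-\Omega^{-1}v^{(k)})$.
2. Compute $x^{(k,j+1)}=f(x^{(k,j)},x^{(k)})$ for $j=0,\dots,l_k$.
3. Put $x^{(k+1)}=x^{(k,l_k+1)}$.

**Remark 2.1.** Step 1 gives $x^{(k,0)}=x^{(k)}_+-x^{(k)}_-=x^{(k)}$. Thus each inner loop begins where the previous one ended, and the inner iterates form a single path.

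**Remark 2.2.** The analysis in [10, Remark 2.2] takes $v^{(k)}=F(u^{(k)})$ instead, so that
$$x^{(k,0)}=\frac1h\big(u^{(k)}-\Omega^{-1}F(u^{(k)})\big). \tag{2.2}$$
In general this is a different iteration. We call (2.2) the *residual start*.

## 3. Convergence analysis

For an integer $l\ge0$, put
$$S=\sum_{i=0}^{l}G_1^i,\qquad C=I+\Omega^{-1}|A|+\Omega^{-1}B,\qquad Z=G_1^{l+1}C+SP. \tag{3.1}$$

**Theorem 3.1.** *Assume (1.2), let $h,\Omega,M,N$ be as in Section 2, and suppose that $\rho(Z)<1$ for some $l\ge0$. Then (1.1) has exactly one solution $u^*$. For every $x^{(0)}$ and every choice of the $l_k$, Method 2.1 satisfies $u^{(k)}\to u^*$.*

Theorem 3.1 of [10] is the case where $A$ is positive definite, $M=A$, $N=O$ and $l_k=l$. Then $\Omega+A$ is nonsingular, and (3.1) is exactly the matrix $Z$ of [10]. The choice $M=A$ is implicit in the statement there and is used in its proof. Example 4.1 shows that it cannot be dropped without changing $Z$.

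**Proof.** We first note that, for vectors $V,r\ge0$,
$$V\le r+(G_1+P)V\quad\Longrightarrow\quad V\le(I-Z)^{-1}Sr. \tag{3.2}$$
Indeed, multiply $(I-G_1)V\le r+PV$ by $S\ge O$. Since $S(I-G_1)=I-G_1^{l+1}$ and $C\ge I$, this gives $V\le Sr+ZV$. Now use $(I-Z)^{-1}\ge O$.

Let $z_0=x^{(0)}$, and let $z_1,z_2,\dots$ be all the vectors produced in Step 2, in order of computation. By Remark 2.1, $z_{t+1}=f(z_t,y_t)$, where $y_t$ is the latest outer iterate among $z_0,\dots,z_t$. Fix $T$ and put
$$V=\sum_{t=0}^{T}|z_{t+1}-z_t|.$$
Apart from repetitions, $y_0,\dots,y_T$ is a subsequence of $z_0,\dots,z_T$. The triangle inequality therefore gives $\sum_{t=1}^T|y_t-y_{t-1}|\le V$. By (2.1),
$$V\le|z_1-z_0|+\sum_{t=1}^{T}\big(G_1|z_t-z_{t-1}|+P|y_t-y_{t-1}|\big)\le|z_1-z_0|+(G_1+P)V.$$

By (3.2), $V$ is bounded independently of $T$, so $z_t$ converges to some $x^*$. Every inner loop is finite, so $y_t\to x^*$ as well. Continuity gives $x^*=f(x^*,x^*)$. Hence $u^{(k)}\to u^*=hx^*_+$, which solves (1.1) by Lemma 2.1.

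If also $x=f(x,x)$, then $|x-x^*|\le(G_1+P)|x-x^*|$ by (2.1). Applying (3.2) with $r=0$ gives $x=x^*$. By Lemma 2.1, the solution is unique. ∎

**Remark 3.1.** The condition on $Z$ enters only through (3.2). If $\rho(G_1+P)<1$, then (3.2) holds with $(I-G_1-P)^{-1}$ in place of $(I-Z)^{-1}S$. The conclusion of Theorem 3.1 therefore also holds under this condition, which does not involve $l$.

With existence established, the recursion of [10] handles the residual start.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, run Method 2.1 with the residual start (2.2) and with $l_k=l$ for all $k$. Then $u^{(k)}\to u^*$ for every $x^{(0)}$.*

**Proof.** Take $u^*$ from Theorem 3.1 and let $x^*=\frac1h(u^*-\Omega^{-1}F(u^*))$. Put $e=|u^{(k)}-u^*|$ and $e_j=h|x^{(k,j)}-x^*|$. By (2.2) and (1.2), $e_0\le Ce$. Since $f(x,y)=f(x,y_+)$, Lemma 2.1 and (2.1) give $e_{j+1}\le G_1e_j+Pe$. Thus
$$|u^{(k+1)}-u^*|\le e_{l+1}\le(G_1^{l+1}C+SP)e=Z|u^{(k)}-u^*|.$$
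The claim follows because $Z^k\to O$. ∎

The main theorem of [10] is now proved for both starting rules. That paper also states criteria for symmetric positive definite matrices and for $H_+$-matrices. Both fail as printed, by Examples 4.2 and 4.3. We give replacements for Method 2.1 with its original start, under conditions of the familiar kind found in [2, 3].

**Theorem 3.3.** *Let $A$ be symmetric positive definite with extreme eigenvalues $\mu_{\min}$ and $\mu_{\max}$. Let $M=A$ and $\Omega=\omega I$, where $\omega\ge\sqrt{\mu_{\min}\mu_{\max}}$. Suppose that each $\Phi_i$ depends only on $u_i$, and that (1.2) holds with $\lambda=\rho(B)<\mu_{\min}$. Then the conclusion of Theorem 3.1 holds.*

**Proof.** Varying one coordinate in (1.2) shows that $\Phi_i$ has Lipschitz constant at most $b_{ii}\le\lambda$ on $[0,\infty)$. Hence (2.1) holds for Euclidean norms, with $G_1$ and $P$ replaced by the numbers
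$$g=\|(\omega I+A)^{-1}(\omega I-A)\|_2=\frac{\omega-\mu_{\min}}{\omega+\mu_{\min}},\qquad p=\frac{2\lambda}{\omega+\mu_{\min}}.$$
The formula for $g$ uses $\omega^2\ge\mu_{\min}\mu_{\max}$. Since $g+p<1$, the proof of Theorem 3.1 applies to $V=\sum_{t=0}^T\|z_{t+1}-z_t\|_2$, with the bound in (3.2) replaced by $V\le r/(1-g-p)$. ∎

The comparison matrix $\langle X\rangle$ has diagonal entries $|x_{ii}|$ and off-diagonal entries $-|x_{ij}|$. An *M-matrix* has nonpositive off-diagonal entries and a nonnegative inverse. An *$H_+$-matrix* has a positive diagonal and a comparison matrix that is an M-matrix. We use three standard facts [4, 5].

- A matrix with nonpositive off-diagonal entries that is entrywise at least an M-matrix is itself an M-matrix.
- If $\langle X\rangle$ is an M-matrix, then $X$ is nonsingular and $|X^{-1}|\le\langle X\rangle^{-1}$.
- If $X\ge O$ and $Xw<w$ for some $w>0$, then $\rho(X)<1$.

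**Theorem 3.4.** *Let $A$ be an $H_+$-matrix, let $\langle A\rangle=\langle M\rangle-|N|$, and let $\Omega\ge\operatorname{diag}(A)$. Suppose that (1.2) holds and that $\langle A\rangle-B$ is an M-matrix. Then the conclusion of Theorem 3.1 holds.*

**Proof.** From $m_{ii}-n_{ii}=|m_{ii}|-|n_{ii}|>0$ we get $m_{ii}>0$. Thus $\langle\Omega+M\rangle=\Omega+\langle M\rangle\ge\langle A\rangle$ is an M-matrix, and $G_2\le\Psi:=(\Omega+\langle M\rangle)^{-1}$. Since $|\Omega-A|=\Omega-\langle A\rangle$,
$$G_1+P\le\Psi\big(|N|+\Omega-\langle A\rangle+2B\big)=I-2\Psi\big(\langle A\rangle-B\big).$$
Let $\mathbf 1$ be the all-ones vector and put $w=(\langle A\rangle-B)^{-1}\mathbf 1>0$. Then $(G_1+P)w\le w-2\Psi\mathbf 1<w$, so Remark 3.1 applies. ∎

## 4. Numerical examples

The following examples are computed exactly. Each applies to both starting rules.

**Example 4.1** (the matrix $Z$ must reflect the splitting). Take $n=1$, $A=1$, $\Omega=2$, $M=-1$, $N=-2$, $\Phi=0$, $B=0$, $q=0$ and $l_k=l=1$. The formula of [10], which ignores $M$ and $N$, gives $Z=1/6$.

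However, $f(x,y)=-2x+|x|$, so two inner steps send any $x>0$ to $3x$. For $x^{(0)}>0$, each outer step multiplies $u^{(k)}$ by $3$, or by $3/2$ with the residual start. Both iterations diverge.

**Example 4.2** (the symmetric case). For an entrywise positive, symmetric positive definite $A$, Theorem 3.2 of [10] asserts convergence when
$$\frac ca<1\quad\text{and}\quad\frac ca+\Big(1+b+c-\frac ca\Big)\Big(\frac{1-a}{1+a}\Big)^{l+1}<1,$$
where $(a,b,c)=(\mu_{\min},\mu_{\max},\rho(B))/\omega$.

Take $n=1$, $A=M=3$, $\omega=1$, $h=2$, $\Phi(u)=u$, $B=1$, $q=-4$ and $l_k=l=0$. The two left-hand sides equal $1/3$ and $-2$, and the solution is $u^*=1$. For $x^{(k)}\ge0$, Method 2.1 gives $x^{(k+1)}=1-x^{(k)}$. From $x^{(0)}=0$, the values $u^{(k)}$ therefore alternate between $0$ and $2$. With the residual start, $x^{(k,0)}=2$ and $u^{(k)}=0$ for every $k$.

**Example 4.3** (the $H_+$ case). For an $H_+$-matrix $A$ with $\langle A\rangle=\langle M\rangle-|N|$ and $M$ positive definite, Theorem 3.3 of [10] asserts convergence to a solution when
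$$\frac{2\rho(\Psi_2)\rho(B)}{1-\rho(\Psi_1)}<1,\qquad\text{where }\Psi_2=(\Omega+\langle M\rangle)^{-1},\quad\Psi_1=\Psi_2\big(|\Omega-M|+2|N|\big).$$
Take
$$A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\quad M=\begin{pmatrix}2&0\\-1&2\end{pmatrix},\quad\Omega=2I,\quad\Phi(u)=-u,\quad B=I,\quad q=-\mathbf 1.$$
The structural hypotheses hold, and
$$\Psi_2=\frac1{16}\begin{pmatrix}4&0\\1&4\end{pmatrix},\qquad\Psi_1=\frac1{16}\begin{pmatrix}0&8\\4&2\end{pmatrix}.$$
Thus $\rho(\Psi_2)=1/4$ and $\rho(\Psi_1)=(1+\sqrt{33})/16<1/2$, so the criterion is satisfied. Yet $F_1(u)+F_2(u)=-2$ for every $u$, so (1.1) has no solution.

## 5. Conclusions

Under (1.2) and $\rho(Z)<1$, the inner iterates of Method 2.1 trace a path of finite length. The inequality behind this fact proves the Ma–Wang criterion and the unique solvability of (1.1). It allows arbitrary inner iteration counts and needs neither positive definiteness of $A$ nor differentiability or diagonal structure of $\Phi$. For the residual start with the fixed count $l_k=l$, it supplies the solution that the original argument assumed.
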